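# On Differentially Private Relational Learning: Slices Decide Approximate Privacy but Not Pure Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which languages of $k$-ary hypotheses can be learned from a relational database while hiding everything recorded about any one individual. Individuals are sampled independently, a hypothesis sees only the records of its $k$ arguments, and running time is unrestricted. A *slice* of a language is the class left when all arguments but one are fixed. For pure differential privacy and $k\ge2$, we show that easy slices do not make an easy language. We construct languages whose slices contain just two functions besides zero and point functions, yet which need as many individuals, up to a factor depending on $k$, as the generic learner for finite classes uses. Slices of bounded cardinality do suffice, and this is the only guarantee that a dimension of the slices, in a sense we define, can give. For approximate differential privacy the slices decide the question in every arity: a language is learnable exactly when its slices have bounded Littlestone dimension.

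## 1 Introduction

Inductive logic programming (ILP) learns relations, often relations among people. Zeng, Lantz, Naughton and Page [1] began the study of ILP under differential privacy [2]. They proved a lower bound for propositional logic and found experimentally that small hypothesis spaces can be learned. They left open the trade-off between privacy and utility in first-order logic, where one individual occurs in many facts and all of those facts need protection.

For a single table we know which hypothesis spaces can be learned. Pure privacy is possible exactly when the representation dimension is finite [4], and approximate privacy exactly when the Littlestone dimension is finite [5, 6]. These theorems assume independent examples, each owned by one person. The examples of a predicate $\mathit{target}(X_1,\dots,X_k)$ overlap, and each belongs to $k$ people.

Without privacy, the relational problem reduces to the single-table one. Fixing all arguments but one turns a language into a class of ordinary concepts, called a *slice*. Coregliano and Malliaris [7] showed that relations are agnostically learnable exactly when their slices have bounded VC dimension. It is natural to expect that a language is likewise privately learnable whenever its slices are, with a uniform bound. We settle this question for both forms of privacy and every arity.

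For pure privacy, the notion used in [1], the expectation is false for every $k\ge2$. We construct languages $\mathcal H_m$ of at most $2^{8m}$ hypotheses in which every slice consists of point functions, the zero function and at most two more functions. At fixed accuracy each slice can be learned from $O(1/\epsilon)$ examples. The language needs $\Omega(m/\epsilon)$ individuals, which for fixed $k$ is the most that a language of its size can need (Theorem 3).

We also find exactly what the slices can guarantee. Slices of bounded cardinality imply pure learnability. No weaker bound on a dimension of the slices does, so no such dimension characterizes pure learnability (Theorem 9).

For approximate privacy the expectation is true in every arity (Theorem 8). If the slices have bounded Littlestone dimension, we can even release the approximate positive and negative coverage of all hypotheses at once, with no assumption on the labels. In summary, the quantities whose boundedness guarantees learning are as follows.

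| | Single table | Slices, $k\ge2$ |
|---|---|---|
| No privacy | VC dimension | VC dimension [7] |
| Approximate privacy | Littlestone dimension [5, 6] | Littlestone dimension (Theorem 8) |
| Pure privacy | Representation dimension [4] | Cardinality, and no weaker dimension (Theorem 9) |

All our results concern the number of independently sampled individuals, and our algorithms are not claimed to be efficient. Clause bodies may use private relations among the head's arguments, but may not quantify over other private individuals.

Section 2 gives background and Section 3 formulates the problem. Section 4 proves the lower bounds and Section 5 presents the algorithms. Section 6 combines them, Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Inductive Logic Programming

Fix an arity $k\ge1$ and nonempty countable sets $\Sigma_1,\dots,\Sigma_k$. A *database* on the individuals $[n]$ gives a *record* in $\Sigma_j$ to every sequence of $j\le k$ distinct individuals. Records hold attributes and background facts. The database also gives a *label* in $\{0,1\}$ to every sequence of $k$ distinct individuals.

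The *view* of $(u_1,\dots,u_k)$ lists the record of $(u_{i_1},\dots,u_{i_j})$ for every nonempty sequence $(i_1,\dots,i_j)$ of distinct positions. Let $Z$ be the set of all possible views. A *hypothesis* is a function $h:Z\to\{0,1\}$, and a *language* $\mathcal H$ is a nonempty set of hypotheses. Any program that decides $\mathit{target}(X_1,\dots,X_k)$ from public knowledge and the records of its arguments is a hypothesis.

**Definition 1.** *(Slice): A* line *in direction $i$ is a subset of $Z$ obtained by fixing all entries whose index omits position $i$. A* slice *of $\mathcal H$ is the set of restrictions of its hypotheses to one line.*

For $k=1$ the only slice is $\mathcal H$ itself.

### 2.2 Differential Privacy

Two databases on $[n]$ are *neighbors* if, for some individual $u$, they agree on the records and labels of all sequences that omit $u$. This is node privacy [9], and it follows the suggestion in [1] for multi-relational data.

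**Definition 2.** *(Differential privacy): An algorithm $f$ is $(\epsilon,\delta)$-private if $\Pr(f(D)\in E)\le e^\epsilon\Pr(f(D')\in E)+\delta$ for all neighbors $D,D'$ and events $E$. It is $\epsilon$-private if this holds with $\delta=0$.*

**Theorem 1.** *[3] Let $G$ be a finite class and $0<\epsilon\le1$. From $O(\ln(|G|/\beta)/(\alpha^2\epsilon))$ independent labeled examples, one can select with probability $1-\beta$ a member of $G$ whose error is within $\alpha$ of the best. The selection is $\epsilon$-private with respect to changing one example.*

### 2.3 Combinatorial Dimensions

A nonempty class of Boolean functions has *Littlestone dimension* at least $0$. The dimension is at least $r+1$ if the value at some point splits the class into two nonempty subclasses, each of dimension at least $r$. The *dual* Littlestone dimension exchanges the roles of points and functions.

A class *contains $N$ thresholds* if there are points $z_1,\dots,z_N$ and members $h_1,\dots,h_N$ with $h_t(z_v)=1$ iff $v\le t$. A *point function* equals $1$ at exactly one point. We use four known facts.

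**Theorem 2.**

*(a) [5] For each $N$, every class of large enough Littlestone dimension contains $N$ thresholds. A class containing $N$ thresholds has Littlestone dimension at least $\lfloor\log_2N\rfloor$.*

*(b) (A consequence of the quantitative form of (a).) A class of Littlestone dimension $d$ has dual Littlestone dimension at most $2^{2^{d+2}}$.*

*(c) [10] A class of dual Littlestone dimension $d$ has VC dimension below $2^{d+1}$. By Sauer's lemma it has at most $(s+1)^{2^{d+1}}$ restrictions to any $s$ points.*

*(d) [11] For each $N$, every class with enough distinct functions either contains $N$ thresholds, or has $N$ functions and $N$ points that form the identity matrix or its complement.*

## 3 Problem Formulation

A *population* is a finite set $\Omega$ with a probability distribution $\mu$ of full support, together with records and labels on all sequences from $\Omega$ of the appropriate lengths, repetitions allowed. Our bounds do not depend on $|\Omega|$. A sampled database is obtained by drawing $\omega_1,\dots,\omega_n$ independently from $\mu$ and copying the records and labels that they induce.

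Let $\nu=\mu^k$. For $x\in\Omega^k$, write $\ell(x)$ for its label and $h(x)$ for the value of $h$ on its view. Define
$$\mathrm{pos}(h)=\nu(h=1,\ell=1),\qquad \mathrm{neg}(h)=\nu(h=1,\ell=0),$$
$$\mathrm{err}(h)=\nu(h\ne\ell)=\nu(\ell=1)-\mathrm{pos}(h)+\mathrm{neg}(h).$$
Minimizing error is thus the same as maximizing the coverage score $\mathrm{pos}-\mathrm{neg}$ used in [1]. A population is *realizable* if some $h\in\mathcal H$ has error zero.

**Definition 3.** *(Private learnability): An $(\alpha,\beta)$-learner receives a database sampled from any realizable population. With probability at least $1-\beta$ it outputs a function $g:Z\to\{0,1\}$, not necessarily in $\mathcal H$, with $\mathrm{err}(g)\le\alpha$.*

- *$\mathcal H$ is* purely learnable *if for all $\alpha,\beta,\epsilon>0$ it has an $\epsilon$-private $(\alpha,\beta)$-learner for some $n$.*
- *$\mathcal H$ is* approximately learnable *if for all $\alpha,\beta,\epsilon,c>0$ it has an $(\epsilon,n^{-c})$-private $(\alpha,\beta)$-learner for all large $n$.*

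Pure learnability implies approximate learnability, since extra individuals can be ignored.

## 4 Trade-off between Privacy and Utility

### 4.1 A Language with Simple Slices

Our language is built on a bipartite graph covered by complete bipartite *blocks*. Each edge lies in many blocks, but a vertex outside a block has at most one neighbor inside it. The first property hides the target from the output hypothesis. The second keeps the slices simple.

Let $k\ge2$, $m\ge2$, $q=2^m$ and $F=\mathbb F_q$, with trace $\mathrm{tr}:F\to\mathbb F_2$. The cross product on $F^3$ is
$$x\times y=(x_2y_3+x_3y_2,\;x_3y_1+x_1y_3,\;x_1y_2+x_2y_1).$$
It is bilinear and symmetric, satisfies $x\cdot(x\times y)=0$, and vanishes exactly when $x$ and $y$ are linearly dependent. For $v\in F^3$ write $v_{12}=(v_1,v_2)$.

Take *left* vertices $a=(x,p)$ and *right* vertices $b=(y,r)$ from two disjoint copies of $F^3\times F^2$. The pair $(a,b)$ is an *edge* if
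$$p+r=(x\times y)_{12}.$$
Give this edge the bit $c(a,b)=\mathrm{tr}((x\times y)_3)$.

Let $\Xi=\{\xi\in F^3:\xi_3=1\}$. An edge $(a,b)$ and a vector $\xi\in\Xi$ determine a *block* $\theta=(A,B)$. Here $A=\{a_s:s\in F\}$ and $B=\{b_t:t\in F\}$, where
$$a_s=(x+s\xi,\;p+s(\xi\times y)_{12}),\qquad b_t=(y+t\xi,\;r+t(x\times\xi)_{12}).$$
Since $\xi\times\xi=0$, we have
$$(x+s\xi)\times(y+t\xi)=x\times y+s\,\xi\times y+t\,x\times\xi. \tag{1}$$
So every $(a_s,b_t)$ is an edge, and each of these edges determines the same block with $\xi$. For each $\xi$, the blocks therefore partition the $q^8$ edges into sets of size $q^2$. There are $q^8$ blocks in all.

Define
$$e_\theta(a_s)=\mathrm{tr}\big((x_3+s)(\xi\times y)_3\big).$$
This does not depend on the starting edge, because $x_3+s$ is a coordinate of $a_s$ and $\xi\times y$ is constant on $B$. By (1), the sum $c(a_s,b_t)+e_\theta(a_s)$ does not depend on $s$. Call it $e'_\theta(b_t)$.

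For any edge $(a,b)$ of the graph, put
$$h_\theta(a,b)=\begin{cases}e_\theta(a)&\text{if }a\in A,\\ c(a,b)+e'_\theta(b)&\text{if }b\in B,\\ 0&\text{otherwise.}\end{cases}$$
The first two cases agree on $A\times B$. On pairs that are not edges, put $h_\theta=0$.

Let $\Sigma_1$ be the disjoint union of the vertex sets for all $m$, together with a dummy record $\star$. Let the other $\Sigma_j$ be singletons. Regard $h_\theta$ as a $k$-ary hypothesis that reads its first two arguments. Let $\mathcal H_m$ consist of the $h_\theta$ over $\mathbb F_{2^m}$, and let $\mathcal H_*=\bigcup_m\mathcal H_m$.

**Lemma 1.** *Every slice of $\mathcal H_*$ is finite and contains at most two functions other than zero and point functions.*

*Proof.* We first show that a right vertex $b'=(y',r')$ outside $B$ has at most one neighbor in $A$. It is adjacent to $a_s$ iff
$$s\,(\xi\times(y+y'))_{12}=p+r'+(x\times y')_{12}.$$
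If two values of $s$ satisfy this equation, then the coefficient of $s$ and the right side both vanish. The vector $v=\xi\times(y+y')$ then has $v_{12}=0$ and $\xi\cdot v=0$. Since $\xi_3=1$, we get $v=0$. Hence $y'=y+t\xi$ for some $t$, and $r'=p+(x\times y')_{12}=r+t(x\times\xi)_{12}$. So $b'\in B$. By symmetry, a left vertex outside $A$ has at most one neighbor in $B$.

Now fix a left vertex $a$ as the first argument. If $a\in A$, then $h_\theta(a,\cdot)$ is zero or the indicator of the neighborhood of $a$. Otherwise it equals $1$ on at most one neighbor of $a$, and nowhere else.

Next fix a right vertex $b$ as the second argument. If $b\in B$, then $h_\theta(\cdot,b)$ is the indicator of the neighbors $a$ with $c(a,b)=0$, or of those with $c(a,b)=1$. Otherwise it equals $1$ on at most one neighbor of $b$, and nowhere else.

Neighborhoods are finite, and all remaining slices contain only constant functions. ∎

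### 4.2 A Lower Bound for Pure Privacy

We show that no single function predicts well on many blocks. For a $\pm1$-valued function $g$ on the edges, let
$$\mathrm{cor}(g,\theta)=\mathbb E_{(a,b)\in A\times B}\;g(a,b)(-1)^{h_\theta(a,b)}.$$

**Lemma 2.** *For every $g$ and a uniformly random block $\theta$, $\ \mathbb E\,\mathrm{cor}(g,\theta)^2\le\sqrt2\,q^{-1/4}$.*

*Proof.* Identify an edge with $(x,y,p)$, and let $\chi(s)=(-1)^{\mathrm{tr}(s)}$. We work with real functions on the edges, under the inner product of the uniform distribution. Define
$$(U_{\xi,s}g)(x,y,p)=\chi(s(\xi\times y)_3)\;g(x+s\xi,\;y,\;p+s(\xi\times y)_{12}),$$
$$(V_{\xi,t}g)(x,y,p)=g(x,\;y+t\xi,\;p).$$
For fixed $\xi$ these are commuting orthogonal representations of $(F,+)$. Hence $\bar U_\xi=\mathbb E_sU_{\xi,s}$, $\bar V_\xi=\mathbb E_tV_{\xi,t}$ and $\Pi_\xi=\bar U_\xi\bar V_\xi$ are orthogonal projections.

Let $\theta$ be the block of the edge $(a,b)$ and the vector $\xi$. From the definition of $e_\theta$,
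$$(U_{\xi,s}V_{\xi,t}g)(a,b)=(-1)^{h_\theta(a,b)+h_\theta(a_s,b_t)}g(a_s,b_t).$$
Averaging over $s$ and $t$ gives $|(\Pi_\xi g)(a,b)|=|\mathrm{cor}(g,\theta)|$. With $T=\mathbb E_{\xi\in\Xi}\Pi_\xi$, it follows that
$$\mathbb E\,\mathrm{cor}(g,\theta)^2=\mathbb E_\xi\|\Pi_\xi g\|^2=\langle g,Tg\rangle\le\|T\|.$$

The whole space is the orthogonal sum, over $w\in F^2$, of the subspaces of functions of the form $\chi(w\cdot p)G(x,y)$. All our operators preserve these subspaces, so it suffices to bound $\|T\|$ on each. Fix $w$ and put $\lambda=(w_1,w_2,1)\in\Xi$. On this subspace $U_{\xi,s}$ sends $G$ to $\chi(s\lambda\cdot(\xi\times y))\,G(x+s\xi,y)$. Therefore
$$V_{\xi',t}U_{\xi,s}=\chi(st\kappa)\,U_{\xi,s}V_{\xi',t},\qquad\text{where }\kappa=\lambda\cdot(\xi\times\xi').$$

Suppose $\kappa\ne0$. For every $s\ne0$,
$$\bar V_{\xi'}U_{\xi,s}\bar V_{\xi'}=\big(\mathbb E_t\chi(st\kappa)\big)\,U_{\xi,s}\bar V_{\xi'}=0.$$
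Thus $\bar V_{\xi'}\bar U_\xi\bar V_{\xi'}=\bar V_{\xi'}/q$, and $\|\Pi_\xi\Pi_{\xi'}\|\le\|\bar U_\xi\bar V_{\xi'}\|\le q^{-1/2}$.

We have $\kappa=0$ exactly when $\lambda,\xi,\xi'$ are collinear in the affine plane $\Xi$. For independent uniform $\xi,\xi'$ this has probability at most $q^{-2}+q^{-1}$. Since $T$ is symmetric and $q\ge4$,
$$\|T\|^2=\|T^2\|\le\mathbb E\,\|\Pi_\xi\Pi_{\xi'}\|\le q^{-1/2}+2/q\le2q^{-1/2}.\qquad∎$$

The next lemma is the usual argument behind representation dimension [4].

**Lemma 3.** *Consider a finite family of realizable populations. Suppose that every function has error at most $\alpha$ on at most a $\gamma$ fraction of them. Then every $\epsilon$-private $(\alpha,1/2)$-learner on $n$ individuals has $\epsilon n\ge\ln(1/(2\gamma))$.*

*Proof.* Any two databases on $[n]$ are joined by $n$ steps between neighbors. Run the learner on one fixed database. For each population, its output has error at most $\alpha$ with probability at least $e^{-\epsilon n}/2$. Averaging over the family gives $e^{-\epsilon n}/2\le\gamma$. ∎

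**Theorem 3.** *Let $k\ge2$. Every $\epsilon$-private $(3^{-k}/4,\,1/2)$-learner for $\mathcal H_m$ on $n$ individuals satisfies*
$$\epsilon\ge\frac{m-15}{6n}.$$
*In particular, $\mathcal H_*$ is not purely learnable.*

*Proof.* For a block $\theta=(A,B)$, take $\Omega=A\cup B\cup\{\star\}$, with each element serving as its own record. Spread mass $1/3$ uniformly on each of the three parts, and label by $h_\theta$.

The tuples $(a,b,\star,\dots,\star)$ with $(a,b)\in A\times B$ have measure $3^{-k}$. If a function $\hat h$ has error at most $3^{-k}/4$, then $g(a,b)=(-1)^{\hat h(a,b,\star,\dots,\star)}$ has $\mathrm{cor}(g,\theta)\ge1/2$. By Lemma 2 and Markov's inequality, this holds for at most a $6q^{-1/4}$ fraction of the blocks. Lemma 3 gives $\epsilon n\ge\frac m4\ln2-\ln12\ge(m-15)/6$. ∎

For fixed $k$ and $\epsilon\le1$ this bound is tight. Indeed, $\lfloor n/k\rfloor$ disjoint tuples are independent examples, and each individual affects only one of them. Theorem 1 therefore learns $\mathcal H_m$ from $O(m/\epsilon)$ individuals.

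In contrast, point functions have constant representation dimension [4, 8], and adding three functions keeps it constant. So each slice is learnable at fixed accuracy from $O(1/\epsilon)$ examples, whatever the value of $m$.

### 4.3 A Lower Bound for Approximate Privacy

We follow the Ramsey method of [5], using Hilbert's inequality in place of its binary search step.

**Lemma 4.** *Fix integers $r,M\ge0$ and reals $\epsilon,\delta\ge0$ and $\eta>0$, and let $N$ be large enough. Suppose each increasing $v\in[N]^r$ has a distribution $P_v$ on functions $g:[N]\to\{0,1\}$. Suppose $P_v(E)\le e^\epsilon P_{v'}(E)+\delta$ for all $E$ whenever $v$ and $v'$ differ in one coordinate. Then there are $G\subseteq[N]$ of size $M$ and $\tau\in[0,1]$ such that*
$$|P_v(g(x)=1)-\tau|\le2r\delta+\eta$$
*for all increasing $v\in G^r$ and all $x\in G$ outside $v$.*

*Proof.* Let $\eta'$ be small and $J$ large. An $(r+1)$-subset of $[N]$ can be split into $v$ and $x$ in $r+1$ ways. Color it by the resulting probabilities $P_v(g(x)=1)$, rounded down to multiples of $\eta'$. Ramsey's theorem gives a set of size at least $\max(M,r+J)$ and numbers $\tau_0,\dots,\tau_r$ such that, on this set, the probability is within $\eta'$ of $\tau_j$ whenever exactly $j$ coordinates of $v$ lie below $x$.

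Fix $j\ge1$. Choose the coordinates other than $v_j$ so that $J$ elements $c_1<\dots<c_J$ of the set are available for $v_j$. Let $P_a$ be the distribution with $v_j=c_a$. The pointwise minimum of $P_a$ and $e^\epsilon P_1$ has mass at least $1-\delta$, and its density $f_a$ with respect to $P_1$ is at most $e^\epsilon$. So $\mathbb E_{P_1}[f_a(g)g(c_b)]$ is within $\delta+\eta'$ of $\tau_j$ when $a<b$, and of $\tau_{j-1}$ when $a>b$.

Hilbert's inequality states that $|\sum_{a\ne b}u_aw_b/(b-a)|\le\pi\|u\|_2\|w\|_2$. Apply it with $u_a=f_a(g)$ and $w_b=g(c_b)$, and take expectations under $P_1$. Since $\sum_{a<b}1/(b-a)\ge J(\ln J-1)$, we get
$$|\tau_j-\tau_{j-1}|\le2(\delta+\eta')+\frac{\pi e^\epsilon}{\ln J-1}.$$
Sum over $j$ and take $\tau=\tau_0$. ∎

**Theorem 4.** *Suppose the slices of $\mathcal H$ have unbounded Littlestone dimension. Then for no $n$ and $\epsilon$ is there an $(\epsilon,1/(10n))$-private $(k^{-k}/10,\,1/10)$-learner on $n$ individuals.*

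*Proof.* Suppose there is one, and let $N$ be sufficiently large. By Theorem 2(a), some line, say in direction $k$, has views $z_1,\dots,z_N$ and hypotheses $h_1,\dots,h_N$ with $h_t(z_v)=1$ iff $v\le t$.

Take elements $a_1,\dots,a_{k-1},b_1,\dots,b_N$. Assign records so that $(a_1,\dots,a_{k-1},b_v)$ has view $z_v$. This is consistent because the $z_v$ lie on one line. Give every remaining sequence a default record.

The *shape* of a sequence of these elements, relative to an index $t$ that does not occur in it, specifies the positions of each $a_j$ and the order type of the $b$-indices together with $t$. By Ramsey's theorem we may pass to a subset of indices, still as large as we need, on which $h_t(x)$ depends only on the shape of the $k$-tuple $x$ relative to $t$.

Consider a sample labeled by $h_t$ whose $b$-indices are distinct and different from $t$. List them as $v_1<\dots<v_r$. The labels are determined by the shape of the sample. The records are determined by the shape and $v$. Each shape thus defines a database for every increasing $v$, and changing one coordinate of $v$ gives a neighbor.

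Apply Lemma 4 to the learner's predictions on the views $z_x$, once for each of the finitely many shapes, with $\eta=0.01$. Passing to a subset each time, we end with a set $G$ of size $100(n+1)^2+1$ that works for all shapes. Let $t$ be its median. Give mass $1/k$ to each $a_j$, spread mass $1/k$ uniformly over the $b_v$ with $v\in G\setminus\{t\}$, and label by $h_t$.

Draw a sample and an independent uniform $x\in G\setminus\{t\}$. The tuples $(a_1,\dots,a_{k-1},b_v)$ have total measure $k^{-k}$, so the learner errs on $z_x$ with probability at most $0.2$.

On the other hand, all drawn $b$-indices are distinct with probability at least $0.99$. In that case the probability of predicting $1$ is within $0.21$ of a number that depends only on the shape of the sample. The label of $z_x$ is a fair coin independent of the sample. So the learner errs with probability at least $0.5-0.21-0.01>0.2$, a contradiction. ∎

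## 5 Differentially Private ILP Algorithms

### 5.1 From Lines to Tuples

Both algorithms use the same entropy inequalities. Fix a population and a nonempty $W\subseteq\Omega^k$. For $x\in W$, the *fiber* $W_i(x)$ is the set of $\omega\in\Omega$ such that replacing $x_i$ by $\omega$ leaves the tuple in $W$. The views of these tuples lie on one line.

Let $X$ have distribution $\nu$ conditioned on $W$, and put
$$I(W)=\ln\frac1{\nu(W)},\qquad I_i(W)=\mathbb E\ln\frac1{\mu(W_i(X))}.$$
We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Lemma 5.** *We have $\max_iI_i(W)\le I(W)\le\sum_iI_i(W)$. Suppose $W$ is partitioned into nonempty sets $W^c$ with proportions $p_c=\nu(W^c)/\nu(W)$. Let $p^{i,x}$ be the vector of their proportions within the fiber $W_i(x)$. Then*
$$\sum_cp_cI(W^c)=I(W)+\mathrm{Ent}(p),\qquad\sum_cp_cI_i(W^c)=I_i(W)+\mathbb E\,\mathrm{Ent}(p^{i,X}).$$

*Proof.* $I(W)$ is the relative entropy of $X$ with respect to $\nu$. Likewise, $I_i(W)$ is the expected relative entropy, with respect to $\mu$, of $X_i$ given the other coordinates. The chain rule gives $I_i\le I$.

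The chain rule also writes $I$ as the sum over $i$ of the expected relative entropy of $X_i$ given $X_1,\dots,X_{i-1}$. By convexity the $i$-th term is at most $I_i$. This is Han's inequality.

The identities follow from $\nu(W^c)=p_c\nu(W)$ and from $\mu(W^c_i(x))=p^{i,x}_c\mu(W_i(x))$ for $x\in W^c$. ∎

### 5.2 A Purely Private Algorithm

The *type* of a view $z$ is the function $h\mapsto h(z)$ on $\mathcal H$. When the slices are small, a few types carry most of the measure, and their labels can be guessed.

---
**Algorithm 1** Pure ILP

**Input:** a database; a bound $K$ on the size of slices; $\alpha,\beta,\epsilon$

1. Let $\rho=(\alpha/2^{K+1})^k$.
2. Draw $\lceil2^{1/\rho}\ln(2/\beta)\rceil$ functions on $Z$, each giving an independent fair bit to every type.
3. Select one by Theorem 1, with parameters $\alpha/2$ and $\beta/2$, using $\lfloor n/k\rfloor$ disjoint tuples.

---

**Theorem 5.** *Suppose every slice of $\mathcal H$ has at most $K$ functions, and let $\alpha,\beta,\epsilon\in(0,1]$. Algorithm 1 is an $\epsilon$-private $(\alpha,\beta)$-learner with*
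$$n=O\left(\frac{k\big((2^{K+1}/\alpha)^k+\ln(1/\beta)\big)}{\alpha^2\epsilon}\right).$$

*Proof.* Only step 3 reads the data, and an individual affects at most one of its examples. This gives privacy.

Let $W$ be the set of tuples whose type has measure below $\rho$. Suppose $\nu(W)\ge\alpha/2$, and partition $W$ by type. A line has at most $2^K$ types, so Lemma 5 gives
$$\sum_cp_cI(W^c)\le\sum_i\big(I_i(W)+K\ln2\big)\le k\ln(2^{K+1}/\alpha).$$
Some $W^c$ then has measure at least $\rho$, a contradiction.

Hence at most $1/\rho$ types cover all but $\alpha/2$ of the measure. The target is constant on each type, and a random function matches it on these types with probability at least $2^{-1/\rho}$. With probability at least $1-\beta/2$, step 2 therefore produces a function of error at most $\alpha/2$. Theorem 1 completes the proof. ∎

The exponential dependence on $k$ is necessary. Consider all Boolean functions of $k$ one-bit records, so that $K=4$. Under the uniform population, Hoeffding's inequality lets us apply Lemma 3 with $\alpha=1/4$ and $\gamma=e^{-2^k/8}$.

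### 5.3 A Partition for Littlestone Slices

With large slices, all types may be rare. We look instead for large sets on which every hypothesis is nearly constant. Call $W$ *$\eta$-good* if each $h\in\mathcal H$ takes one value on at least a $1-\eta$ fraction of $W$, measured by $\nu$.

**Theorem 6.** *Suppose all slices have dual Littlestone dimension at most $d$. Let $0<\eta<1/2$ and $\rho=(\eta/2k)^{2k(d+1)}$. Every population has disjoint $\eta$-good sets $W^1,W^2,\ldots\subseteq\Omega^k$, each of measure at least $\rho$, that cover all but $\eta$ of the measure.*

*Proof.* It suffices to find an $\eta$-good set of measure at least $\rho$ inside any $S$ with $\nu(S)\ge\eta$. We can then remove such sets one after another.

The *rank* of a nonempty set of views is the Littlestone dimension of its set of types, regarded as functions on $\mathcal H$. Rank is monotone, and it is at most $d$ on a line. If a hypothesis splits a subset of a line into two nonempty parts, then one part has strictly smaller rank.

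Let $R_i(W)$ be the expected rank of the set of views along the fiber $W_i(X)$. Put $\lambda=2\ln(2k/\eta)$, and choose a nonempty $W\subseteq S$ that minimizes
$$\Psi(W)=\sum_{i=1}^k\big(2I_i(W)+\lambda R_i(W)\big)-I(W).$$
By Lemma 5,
$$I(W)\le\Psi(W)\le\Psi(S)\le2k\ln(1/\eta)+\lambda kd.$$
So $\nu(W)\ge\rho$.

Suppose a hypothesis splits $W$ into two nonempty parts with proportions $p=(p_0,p_1)$. Let $t_i(x)$ be the smaller of its two proportions in the fiber $W_i(x)$. The $p$-average of $R_i$ over the two parts is at most $R_i(W)-\mathbb E\,t_i(X)$, because in each fiber a part of proportion at least $t_i$ loses rank.

By minimality, the $p$-average of $\Psi$ over the parts is at least $\Psi(W)$. Lemma 5 now gives
$$\mathrm{Ent}(p)\le\sum_{i=1}^k\mathbb E\big[2\,\mathrm{Ent}(t_i,1-t_i)-\lambda t_i\big].$$
For all $t\in[0,1]$,
$$\mathrm{Ent}(t,1-t)-\lambda t/2\le\ln(1+e^{-\lambda/2})\le\eta/2k.$$
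Hence $\min(p_0,p_1)\le\mathrm{Ent}(p)\le\eta$, and $W$ is $\eta$-good. ∎

### 5.4 An Approximately Private Algorithm

A *coverage table* is a function $C:\mathcal H\to\mathbb R^2$. It is *$\alpha$-accurate* if $C(h)$ is within $\alpha$ of $(\mathrm{pos}(h),\mathrm{neg}(h))$ in both coordinates, for every $h$.

The good sets depend on the population and cannot be published. They do, however, define one accurate table. Each small batch of individuals can list a bounded number of tables that probably include this one, and we privately select a table that occurs in many lists.

Let $\eta=\alpha/5$, let $\rho$ be as in Theorem 6, and let $M=\lfloor1/\rho\rfloor$. Let $s$ be the least positive integer with
$$2k\sqrt{2\ln(2\Gamma)/s}\le\rho/40,\qquad\text{where }\Gamma=(2M+2)(s+1)^{2^{d+1}}.$$
Since $k$, $M$ and $2^{d+1}$ are at most $1/\rho$, we have $s=\rho^{-O(1)}$. Put
$$\Lambda=(M+1)^{s^k}(1+M/\eta)^{2M},\qquad\epsilon'=\epsilon/3,\qquad\delta'=\min(\delta,\epsilon').$$

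---
**Algorithm 2** Approximate ILP

**Input:** a database on $n=ksT$ individuals; $d,\alpha,\epsilon,\delta$

1. Divide the individuals into $T$ batches, each made of $k$ groups of size $s$. The *grid* of a batch is the product of its groups.
2. For each batch, consider all colorings of its grid by $\{0,\dots,M\}$. Consider also all $w_1,\dots,w_M\in[0,1]^2$ whose coordinates are multiples of $\eta/M$. Each choice defines a table: $C(h)$ is the sum of $w_j$ over those $j\ge1$ for which $h=1$ on more than half the tuples of color $j$.
3. The batch's *list* is the set of these tables that are within $4\eta$ of the grid's empirical coverage, in both coordinates and for every $h$.
4. Give weight $e^{\epsilon'v}$ to each table that occurs in $v\ge1$ lists. Give weight $\Lambda e^{\epsilon'}/\delta'$ to a failure symbol. Output one of these with probability proportional to its weight.

---

**Theorem 7.** *Suppose all slices have dual Littlestone dimension at most $d$. Let $\alpha,\beta,\delta\in(0,1/2]$ and $\epsilon\in(0,1]$. Algorithm 2 is $(\epsilon,\delta)$-private. For a suitable $T$ it uses*
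$$n=\left(\frac k\alpha\right)^{O(k^2(d+1))}\frac1\epsilon\ln\frac1{\beta\epsilon\delta}$$
*individuals and, on every population, realizable or not, outputs an $\alpha$-accurate table with probability at least $1-\beta$.*

*Proof.* *Privacy.* Each list has at most $\Lambda$ members, and neighboring databases differ in at most one list. The tables available on one database but not on the other have total weight at most $\Lambda e^{\epsilon'}$. This is $\delta'$ times the weight of failure. All other weights change by a factor of at most $e^{\epsilon'}$.

The two normalizing sums therefore have ratio at most $e^{\epsilon'}+\delta'\le e^{2\epsilon'}$. So the probability of an event on one database is at most $\delta'$ plus $e^{3\epsilon'}$ times its probability on the other.

*One accurate table.* Fix the sets $W^j$ of Theorem 6; there are at most $M$. Let $w_j$ be the pair $(\nu(W^j\cap\{\ell=1\}),\nu(W^j\cap\{\ell=0\}))$, rounded down to multiples of $\eta/M$. Let $C^*(h)$ be the sum of $w_j$ over the sets on which the majority value of $h$ is $1$. The uncovered tuples, the minority tuples and the rounding each contribute error at most $\eta$. So $C^*$ is $3\eta$-accurate.

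*Most batches are typical.* Let $\mathcal F$ consist of the functions $\mathbf 1_{W^j}\mathbf 1_{\{h=b\}}$ and $h\mathbf 1_{\{\ell=b\}}$, over all $j$, $h\in\mathcal H$ and $b\in\{0,1\}$. Call a batch *typical* if the grid average of each member of $\mathcal F$ is within $\rho/4$ of its $\nu$-average.

Fix all coordinates but one. By Theorem 2(c), $\mathcal F$ has at most $\Gamma$ restrictions to any $s$ values of the free coordinate. Symmetrization and Massart's lemma then bound the expected uniform deviation of $s$ independent draws by $2\sqrt{2\ln(2\Gamma)/s}$.

Now pass from $\nu$ to the grid measure one coordinate at a time. At step $i$ the measure on the other coordinates is independent of group $i$, so the same bound applies after averaging over them. The expected uniform deviation on the grid is thus at most $\rho/40$. By Markov's inequality, a batch is typical with probability at least $0.9$.

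*Typical lists.* On $W^j$, the majority of any $h$ exceeds its minority by measure at least $(1-2\eta)\rho>\rho/2$. So on a typical grid, the coloring by the sets $W^j$ reproduces every majority, and step 2 generates $C^*$. Since $\rho/4\le\eta$, this table passes step 3. For the same reason, every table in a typical list is $5\eta$-accurate.

*Selection.* The batches are independent. By Hoeffding's inequality, at least $3T/4$ of them are typical, except with probability $e^{-0.045T}$. In that case $C^*$ has weight at least $e^{3\epsilon'T/4}$. Inaccurate tables and failure together have weight at most $T\Lambda e^{\epsilon'T/4}+\Lambda e^{\epsilon'}/\delta'$.

Hence $T=O(\epsilon^{-1}\ln(\Lambda/(\beta\epsilon\delta)))$ suffices. Finally, $\ln\Lambda=\rho^{-O(k)}$, which gives the bound on $n$. ∎

The released table takes finitely many values, so some $h\in\mathcal H$ maximizes its estimate of $\mathrm{pos}-\mathrm{neg}$. When the table is $\alpha$-accurate, this hypothesis has error within $4\alpha$ of the best in $\mathcal H$. Any further search that consults only the table has no privacy cost.

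## 6 What the Slices Determine

**Theorem 8.** *For every $k\ge1$, a language is approximately learnable if and only if its slices have bounded Littlestone dimension. In that case it can be learned with output in $\mathcal H$, and with error arbitrarily close to the best in $\mathcal H$ on every population.*

*Proof.* Necessity follows from Theorem 4. Sufficiency follows from Theorems 2(b) and 7. ∎

For pure privacy we consider all reasonable ways of measuring a slice at once.

**Definition 4.** *(Dimension): A* dimension *is a function $\varphi$ from nonempty classes of Boolean functions to $[0,\infty]$ with two properties.*

1. *It does not increase when we pass to a subclass, negate all functions, or compose all functions with a map into their domain.*
2. *For each finite $d$, it is bounded on the classes obtained by adding one function to a class with $\varphi\le d$.*

Cardinality and the VC, Littlestone and representation dimensions are examples.

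**Theorem 9.** *Let $k\ge2$ and let $\varphi$ be a dimension. The following are equivalent.*

*(i) Every $k$-ary language whose slices have bounded $\varphi$ is purely learnable.*

*(ii) For each finite $d$, the classes with $\varphi\le d$ have bounded cardinality.*

*Moreover, there is no dimension whose boundedness on slices is equivalent to pure learnability.*

*Proof.* Theorem 5 shows that (ii) implies (i). Suppose (ii) fails for some $d$. By Theorem 2(d) and property 1, either all finite identity matrices have $\varphi\le d$, or all finite classes of thresholds do.

In the first case, any class made of zero and $j$ point functions has $\varphi\le d$. To see this, take the identity matrix of order $j+2$, map all other points to its point $j+1$, and discard its function $j+1$. Lemma 1 and property 2 now show that the slices of $\mathcal H_*$ have bounded $\varphi$. By Theorem 3, (i) fails.

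In the second case, let $\Sigma_1=\{(N,v):1\le v\le N\}$ and let the other $\Sigma_j$ be singletons. For $1\le t\le N$, let $h_{N,t}=1$ iff the first two records have the form $(N,v),(N,v')$ with $v\le t$. Each slice in direction 1 is a finite class of thresholds composed with a map, plus the zero function. Every other slice contains at most one function besides zero. So the slices have bounded $\varphi$ and unbounded Littlestone dimension. By Theorem 4, (i) fails.

A dimension that characterized pure learnability would satisfy (i), and hence (ii). It would then be infinite on every infinite class. But the language of point functions of the first record, over an infinite $\Sigma_1$, has an infinite slice. That language is purely learnable, by applying the learner of [8] to disjoint tuples. ∎

## 7 Related Work

Private learning from a single table was introduced in [3]. The case $k=1$ of Theorem 8 is due to Alon, Bun, Livni, Malliaris and Moran [5, 6]; see [13, 15] for proper learning and private release. For $k=1$, Moran and Yan [14] obtain a sample bound nearly linear in the Littlestone dimension, which is far better than Theorem 7 gives there. These results do not give Theorem 8 when applied to tuples, because a language with bounded slices can have infinite VC dimension. An example is the family of rules "$X$ and $Y$ attend the same clinic, and it belongs to $S$," over all sets $S$.

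Feldman and Xiao [16] separated pure from approximate learning using lines in a finite plane. Their class is unary, so its hardness lies in its one slice. The hardness in Theorem 3 is present in no slice.

Our sampling model and the use of slices follow Coregliano and Malliaris [7], whose theory does not involve privacy. Uniform convergence from a bound on slices appears there and in Livni and Mansour [17].

Good sets come from the stable regularity lemma of Malliaris and Shelah [18]. The result closest to Theorem 6 is by Chernikov and Towsner [19, Proposition 6.5]. For ternary relations with stable slices in two directions, which corresponds to our $k=2$, they obtain a qualitative partition into perfect sets. Theorem 6 holds in every arity and gives polynomially many parts in $1/\eta$. Step 4 of Algorithm 2 is the sparse selection method of [12], which was used for learning in [13].

The construction in Section 4.1 draws on work about high-dimensional expanders. Complexes built from nilpotent groups appear in [20], and the bound $q^{-1/2}$ in Lemma 2 is the familiar angle estimate for Heisenberg groups [21]. The idea that signs consistent on every block can still resist a global description underlies the obstructions to agreement tests in [22, 23].

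## 8 Conclusion

We have determined how far the single-table theory of private learning extends to hypotheses about tuples of individuals. Under approximate privacy, checking one argument at a time is necessary and sufficient in every arity. Under pure privacy, from arity two onward, a dimension of the slices guarantees learning only if it bounds their cardinality.

Several questions remain. Theorem 7 is exponential in the dual Littlestone dimension, and we have not determined the best bound in general arity. We have not addressed running time. It would also be valuable to treat clauses whose bodies quantify over other private individuals, including recursive programs.
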